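# Learning whom to ask: an oracle inequality for linear contextual bandits with paid observations

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear contextual bandits with paid observations, the learner pays $c$ for each loss it sees. Existing algorithms tune their observation probabilities to compete with one fixed policy. When preferences drift, the right probabilities depend on which contexts drift, when, and how fast. We show that they can be learned.

We assume bounded losses fixed by an oblivious adversary, a known horizon $T$, and bounded i.i.d. contexts that can be simulated. One polynomial-time algorithm then competes with every sequence of policies. Up to logarithmic factors, it matches the regret bound of the best context-dependent observation probabilities chosen in hindsight, plus one static minimax regret for each interval on which those probabilities are held fixed. In particular, with $K$ arms in dimension $d$, its regret is $\widetilde O((cKdS)^{1/3}T^{2/3}+\sqrt{dST})$, where $S-1$ is the unknown expected number of times the comparator changes its arm at a random context. This rate is minimax optimal up to logarithms, and it improves when the changes are confined to unknown subpopulations.

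The guarantee is impossible against adaptive adversaries. For fixed $c>0$, it also forces regret $\widetilde\Omega(T^{1/3})$ on some stochastic instances with a constant gap. A variant of the algorithm attains this rate when the context set is finite and known.

## 1. Introduction

Contextual bandits model repeated decisions whose outcomes depend on side information. In many applications, an outcome is seen only if the decision-maker pays for it. Anonymous (n.d.) formalized this situation for linear losses and i.i.d. contexts (see also Baudry et al., 2025). They studied algorithms with $T^{2/3}$ adversarial regret and logarithmic stochastic regret, both measured against the best fixed policy.

Their analysis shows how much depends on the observation probability: mistuning it by a factor $\omega$ inflates the bound by a factor of order $\omega+1/\omega$. Against a fixed policy, a good tuning can be computed. In a changing environment it cannot. Consider a recommender that pays users for ratings. Most users may have stable tastes while one community changes its mind every week, for a few months. The platform should then buy many ratings from that community, or from users who resemble it, and few from anyone else. It knows neither the community, nor the period, nor the speed of change.

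Learning the tuning raises three difficulties. First, the value of extra observations is revealed only by buying them. A master algorithm running several tunings would pay for the most expensive one. Second, with adversarial losses, detecting a change does not justify spending more, because the comparator may not have switched. Third, observing one context informs the learner about others. The object to tune is therefore a function on the context space, and its values cannot be tuned separately.

We address all three with one rule: *spending beyond the static budget is financed by gains that earlier observations have already produced*. The learner occasionally buys accurate feedback on a random block of rounds and measures how much it gained at each context. It spends each gain on the contexts that are most informative about the one that earned it. If the comparator did not need this accuracy, the gain is a surplus that pays for the purchases. If it did, the purchases are comparable to those of the best tuning.

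The result is an oracle inequality over all context-dependent observation probabilities (Theorem 4.1), for oblivious losses and i.i.d. contexts with a simulator. To our knowledge, it is the first guarantee of this kind. Theorems 4.3 and 4.4 describe its limits and its cost in the stochastic regime.

### 1.1. Detailed literature review

**Linear contextual bandits.** Neu & Olkhovskaya (2020) introduced the model with adversarial parameters and i.i.d. contexts. We use their estimator and their reduction to one learning problem per context.

**Bandits with paid observations.** Seldin et al. (2014) established the $T^{2/3}$ rate without contexts, and Tsuchiya & Ito (2024) gave a Best-of-Both-Worlds (BoBW) algorithm. Baudry et al. (2025) obtain $\widetilde O((cKd)^{1/3}T^{2/3})$ with linear contexts. These results all concern a fixed comparator.

**Tracking with unknown non-stationarity.** For piecewise-stationary bandits, Auer et al. (2019) and Wei & Luo (2021) adapt to the number of changes by testing at random times and scales. We also use this device. Suk & Kpotufe (2023) count changes locally in a nonparametric context space. For adversarial bandits, Marinov & Zimmert (2021) rule out adaptation to the number of switches against adaptive adversaries. Qian & Wei (2026) and Zhang (2026) study the oblivious multi-armed problem, and Rumi et al. (2026) treat unconstrained linear bandits. In these adversarial results the unknown is a single number and feedback is free. Here the number of switches is an unknown function of the context, and the learner must also decide where to buy feedback.

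**Tools.** Our basic learner is Prod (Cesa-Bianchi et al., 2007) with a prior concentrated on a default, as in Even-Dar et al. (2008) and Sani et al. (2014), and with a fixed-share step (Herbster & Warmuth, 1998). Stacking such learners across time scales goes back to Kapralov & Panigrahy (2011). Our update of the observation probabilities combines the multiplicative algorithm for optimal design (Silvey et al., 1978) with the analysis of online covering (Alon et al., 2009). Investing at every time horizon is borrowed from online leasing (Meyerson, 2005).

## 2. Problem Definition

**Interaction protocol.** Before play, the environment fixes vectors $\theta_{t,a}\in\mathbb R^d$ for $t\in[T]$ and $a\in[K]$, where $K\ge2$. Write $\ell_t(x,a)=\langle x,\theta_{t,a}\rangle$. At round $t$:

1. A context $X_t\sim\mathcal D$, with values in $\mathcal X\subseteq\mathbb R^d$, is revealed.
2. The learner chooses an arm $A_t$ and a set $O_t\subseteq[K]$.
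3. It incurs $\ell_t(X_t,A_t)+c|O_t|$ and sees $Y_t(a)$ for $a\in O_t$.

The pairs $(X_t,Y_t)$ are independent of each other and of the learner's randomness, and $\mathbb E[Y_t(a)\mid X_t]=\ell_t(X_t,a)$. Throughout, $X\sim\mathcal D$ is independent of everything else.

**Assumptions.** We assume $|Y_t(a)|\le1$, $|\ell_t(x,a)|\le 1$ on $\mathcal X$, and $\Sigma=\mathbb E[XX^\top]\succ0$. The learner can sample from $\mathcal D$. It knows $T$, $c$ and a bound $B\ge\sup_{x\in\mathcal X}x^\top\Sigma^{-1}x$, for instance $\sup_x\|x\|^2/\lambda_{\min}(\Sigma)$.

**Regret.** A comparator is a deterministic sequence $\pi$ of measurable policies $\pi_t:\mathcal X\to[K]$. The regret against it is
$$R_T(\pi)=\mathbb E\sum_{t=1}^T\big(\ell_t(X_t,A_t)+c|O_t|-\ell_t(X_t,\pi_t(X_t))\big).$$
For an interval $J$, let $S_J(x)$ be the number of maximal subintervals of $J$ on which $t\mapsto\pi_t(x)$ is constant. Write $S(x)=S_{[T]}(x)$.

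**Designs.** A *design* is a measurable $p:\mathcal X\to[0,1]$ such that $\Sigma_p=\mathbb E[p(X)XX^\top]$ is invertible. Set $v_p(x)=x^\top\Sigma_p^{-1}x$, $\kappa=cK$, and
$$F_J(p,\pi)=\kappa|J|\,\mathbb E\,p(X)+\mathbb E\sqrt{|J|\,S_J(X)\,v_p(X)}.$$
The first term is the cost of observing all arms with probability $p(X_t)$ during $J$. The resulting loss estimates at $x$ have second moment at most $v_p(x)$. Up to logarithms, the second term is the usual tracking bound for such estimates.

**Stochastic regime.** Here $\theta_{t,a}$ does not depend on $t$. We write $\pi^\star$ for the optimal policy, and $\Delta$ for the smallest gap over $\mathcal X$ between the best and second-best arms.

**Additional definitions.** Let
$$\Phi=(\kappa d)^{1/3}T^{2/3}+\sqrt{dT},\qquad \Lambda=\ln(50KT).$$
When $\Phi\le T$, it is the static minimax regret up to logarithms (Corollary 4.2 and Theorem 4.4(a)). The symbol $\lesssim$ hides universal constants. A *block* of length $L=2^j$ is an interval $\{kL+1,\dots,(k+1)L\}$.

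We may assume $T=2^n\ge2$, by appending rounds with zero losses. We may also assume $1/T\le\kappa\le T$. Indeed, if $\kappa>T$ then never observing has regret at most $2\Phi$, and raising $\kappa$ to $1/T$ changes our upper bounds only by constant factors. The context $x=0$ has no loss and is ignored.

## 3. Algorithm

The algorithm has two components. A *corrector* improves a given sequence of action distributions and certifies its gain. A *fund* turns gains into observation probabilities. They are assembled into a stack of *layers*. Set
$$\delta=T^{-2},\qquad p_0=\min\{1,(d/(\kappa^2T))^{1/3}\}\ge 1/T.$$
The constant design $p_0$ satisfies $\kappa Tp_0\le\Phi$ and $\sqrt{dT/p_0}\le\Phi$.

**Estimation of the linear losses.** Before play, draw a pool of $N$ simulated contexts. Write $\widehat{\mathbb E}$ for the average over a point $Z$ of the pool. Let $\widehat\Sigma_p=\widehat{\mathbb E}[p(Z)ZZ^\top]$ and $\hat v_p(x)=x^\top\widehat\Sigma_p^{-1}x$. Each round has one uniform variable $\xi_t\in[0,1]$, and the estimate associated with a design $p$ is
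$$\hat\ell_t(x,a)=\mathbb 1\{\xi_t\le p(X_t)\}\;x^\top\widehat\Sigma_p^{-1}X_t\,Y_t(a).\tag{1}$$

**Corrector.** A corrector runs at a context $x$, on a block $I$ of length $L$, with a design $p$. Its input is a distribution $q_t$ on $[K]$ at each round. Let $\eta=1/(16\sqrt{L\hat v_p(x)})$ and
$$y_t(a)=\operatorname{clip}_{[-1/4,1/4]}\Big(\eta\big(\langle q_t,\hat\ell_t(x,\cdot)\rangle-\hat\ell_t(x,a)\big)\Big)-\frac1{4L}.\tag{2}$$
Each arm has a weight $w_t(a)$, initially $1/(2KT)$. The input has the remaining weight $w_t(0)=1-\sum_{a=1}^Kw_t(a)$. The corrector outputs $q'_t(a)=w_t(0)q_t(a)+w_t(a)$ and updates
$$W_t=1+\sum_{a=1}^Kw_t(a)y_t(a),\qquad w_{t+1}(a)=\Big(1-\frac1T\Big)\frac{w_t(a)(1+y_t(a))}{W_t}.$$
Its *certified gain* is
$$\Gamma=\frac1\eta\ln\frac{\prod_{t\in I}W_t}{1-1/(2T)}.$$

**Funds.** A fund has a threshold $V$, a price $\rho$ and a matrix $M$, initially zero. Its design is
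$$p_M(z)=\min\{1,\ \delta\exp(z^\top Mz)\}.$$
A design $p$ *covers* $x$ if $\hat v_p(x)\le V$. The fund receives requests $(x,b)$, where $b\ge0$ is an amount of money. It ignores the request if $p_M$ covers $x$. Otherwise it *accepts* the request and updates
$$M\leftarrow M+\frac b{2\rho}hh^\top,\qquad h=\frac{\widehat\Sigma_{p_M}^{-1}x}{\sqrt{\hat v_{p_M}(x)}}.\tag{3}$$
The quantity $(h^\top z)^2$ measures how informative $z$ is about $x$.

**Layers.** There is one layer for each threshold $V\in\{T,T/2,\dots,T^{-2}\}$ and each length $L\in\{T,T/2,\dots,1\}$, so there are $O(\Lambda^2)$ layers. They are ordered by decreasing $V$, and then by decreasing $L$. The first receives the uniform distribution at every context, and each passes its output to the next.

Layer $(V,L)$ owns a fund $(i,H)$ for each $i\in\{0,\dots,2n-1\}$ and $H\in\{L,2L,4L,\dots,T\}$. This fund has threshold $V$ and price $2^{-i}\kappa H$, and its matrix is reset to zero every $H$ rounds. Let $\mathcal P_i$ consist of $p_0$ and the current designs of the funds $(i,\cdot)$. Let $\mathcal P_{2n}$ contain only the constant design $1$. Define
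$$\sigma_L(x)=48\Lambda\sqrt{L\,\hat v_{p_0}(x)},\qquad \sigma=\sigma_T.$$
Before round 1, each fund $(i,T)$ is *seeded* with $N$ requests $(x,\sigma(x)/N)$, each using a fresh simulated $x$.

On each block $I$ of length $L$, the layer proceeds as follows.

1. It draws a uniform *ticket* $U_I\in[0,1]$. The designs in $\mathcal P_i$ are *active* during $I$ if $U_I\le2^{-i}$.
2. The *rank* $i_I(x)$ is the least $i$ such that some design in $\mathcal P_i$ covers $x$ at the start of $I$, or $\infty$ if there is none. The context $x$ is *served* if its rank is finite and $U_I\le2^{-i_I(x)}$.
3. At every $x$, the input passes through a corrector with design $p_0$. If $x$ is served, the result passes through a second corrector, which uses the design in $\mathcal P_{i_I(x)}$ with the smallest $\hat v_p(x)$.
4. For $x$ of finite rank, let $\Gamma_I(x)$ be the certified gain that the second corrector has, or would have if $x$ were served. Define the *available gain* and the *credit*
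$$g_I(x)=\mathbb 1\{1\le i_I(x)<\infty\}\min\{\Gamma_I(x),\sigma_L(x)\},\qquad \gamma_I(x)=\mathbb 1\{x\text{ served}\}\,g_I(x).$$
5. At the end of $I$, before any reset, it draws $N$ fresh contexts $x$. For each one with $1\le i_I(x)<\infty$, it sends the request $\big(x,\gamma_I(x)/((n+1)N)\big)$ to every fund $(i_I(x)-1,H)$.

A credit thus goes toward doubling the probability that its context is served. The available gain is used only in the analysis, while the credit can be computed from purchased observations.

**Algorithm 1** Self-financed observations

```
Draw the pool and seed the funds.
for t = 1, ..., T do
    Each layer that starts a block draws its ticket.
    Observe X_t and draw A_t from the last layer's output at X_t.
    Observe all arms if ξ_t ≤ p(X_t) for some active design p.
    Each layer that ends a block sends its requests,
        then resets the funds whose period has ended.
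end for
```

**Computation time and memory.** We take $N$ polynomial in $T,d,B,\Lambda$, as specified in Appendix A. The output and the credits at any context are computed by replaying the correctors on stored data. The numbers of real operations and simulator calls are therefore polynomial in $T,K,d,B$. We have not optimized this polynomial.

## 4. Regret Analysis

**Theorem 4.1 (Oracle inequality).** *Under the assumptions of Section 2, for every comparator $\pi$ and every partition of $[T]$ into intervals $J_1,\dots,J_m$, Algorithm 1 satisfies*
$$R_T(\pi)\lesssim\Lambda^5\sum_{k=1}^m\Big(\inf_pF_{J_k}(p,\pi)+\Phi\Big),$$
*where each infimum ranges over all designs.*

The algorithm knows neither $\pi$, nor the partition, nor the minimizing designs. The bound has no dependence on $B$. Choosing designs that are constant on subpopulations gives explicit rates.

**Corollary 4.2 (Unknown subpopulations).** *Let $(\mathcal X_j)$ be any finite measurable partition of $\mathcal X$. Suppose $\mathcal X_j$ has mass $\mu_j>0$ and spans $d_j$ dimensions, and let $s_j=\mathbb E[S(X)\mid X\in\mathcal X_j]$. Then*
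$$R_T(\pi)\lesssim\Lambda^5\Big(\Phi+\sum_j\big[(\kappa d_js_j)^{1/3}(\mu_jT)^{2/3}+\sqrt{d_js_j\mu_jT}\big]\Big).$$
*In particular, $R_T(\pi)\lesssim\Lambda^5\big((\kappa d\bar S)^{1/3}T^{2/3}+\sqrt{d\bar ST}\big)$, where $\bar S=\mathbb E\,S(X)$.*

*Proof.* Take $m=1$ and $p=p_j$ on $\mathcal X_j$. The matrix $\Sigma^{(j)}=\mathbb E[\mathbb 1_{\mathcal X_j}(X)XX^\top]$ has rank at most $d_j$ and satisfies $p_j\Sigma^{(j)}\preceq\Sigma_p$. Hence $\mathbb E[\mathbb 1_{\mathcal X_j}(X)v_p(X)]=\operatorname{tr}(\Sigma_p^{-1}\Sigma^{(j)})\le d_j/p_j$. By Cauchy–Schwarz, $\mathcal X_j$ contributes at most $\kappa T\mu_jp_j+\sqrt{T\mu_js_jd_j/p_j}$ to $F_{[T]}$. Optimize over $p_j\in(0,1]$. ∎

The spans of the subpopulations may overlap arbitrarily.

Counting switches per context matters even with a single population. Suppose each $\theta_{t,a}$ is a polynomial of degree $k$ in $t$. With continuous contexts, the optimal policy can change at every round, which makes a bound based on policy switches vacuous. At any one context, however, each pair of arms has at most $k$ isolated crossings, so $S(x)\le1+kK^2$. For fixed $c,K,d,k$, the regret against the optimal policy of each round is therefore $\widetilde O(T^{2/3})$.

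We next turn to the stochastic regime.

**Theorem 4.3 (Best of both worlds).** *Suppose in addition that $\mathcal X$ is finite and known. A variant of Algorithm 1 satisfies Theorem 4.1 up to a factor polylogarithmic in $KT|\mathcal X|$. In the stochastic regime with unknown gap $\Delta>0$, its regret $R_T(\pi^\star)$ is, up to such a factor, at most*
$$\frac{(1+\kappa)B}{\Delta^2}+\frac B\Delta\Big(\frac{\kappa^2T}d\Big)^{1/3}.$$

**Theorem 4.4 (Lower bounds).**

*(a) Fix $d_j,\mu_j,s_j$ with $\sum_j\mu_j=1$ and each $s_j$ dividing $T$. There is a distribution in dimension $\sum_jd_j$ with such subpopulations for which every learner has, for some losses and some comparator with $S\le s_j$ on $\mathcal X_j$,*
$$R_T(\pi)\gtrsim\sum_j\min\Big\{\mu_jT,\ (\kappa d_js_j)^{1/3}(\mu_jT)^{2/3}+\sqrt{d_js_j\mu_jT}\Big\}.$$

*(b) Let $K=d=2$ and $\kappa=1$, and let $T$ be a power of 16. There is a class of instances on which Algorithm 1 has regret $\widetilde O(T^{2/3})$, while every learner that chooses $O_t$ before seeing $X_t$ has worst-case regret $\Omega(T^{3/4})$.*

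*(c) Let $K=2$, $\mathcal X=\{1\}$ and $c>0$, and allow the adversary to react to past purchases. Suppose a learner always has regret at most $R$ against constant comparators. Then, for every $s\ge2R/c$ dividing $T$, some such adversary forces regret at least $T/4$ against a comparator with $S\le s$.*

*(d) Let $\mathcal X=\{1\}$, $\Delta\le1/2$ and $1\le R\le\Delta T/8$. Suppose a learner has regret at most $R$ for all oblivious losses and all comparators with $S\le3$. Then it has regret $\gtrsim\kappa T/(\Delta R)$ on a stochastic instance with gap $\Delta$.*

By (a), the sum in Corollary 4.2 is tight in the worst case whenever each of its terms is at most $\mu_jT$. By (b), context-dependent probabilities are needed to attain it. By (c) with $R=\widetilde O(T^{2/3})$, so is an oblivious adversary. By (d) with $R=\widetilde O(\kappa^{1/3}T^{2/3})$, the term $(\kappa^2T)^{1/3}/\Delta$ in Theorem 4.3 is optimal up to logarithms when $d=B=1$ and $T$ is large.

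Theorems 4.3 and 4.4 are proved in Appendices B and C. We now prove the main theorem.

### 4.1. Preliminaries

Fix a design $p_k$ for each $J_k$. Replacing $p_k$ by $\max\{p_k,\delta\}$ increases $\sum_kF_{J_k}$ by at most $\kappa T\delta\le1$, so we assume $p_k\ge\delta$.

Let $\mathcal F_t$ be generated by all simulator draws, all tickets and $(X_s,Y_s,\xi_s)_{s\le t}$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. The first two lemmas are proved in Appendix A.

**Lemma 4.5 (Estimates).** *With probability at least $1-T^{-2}$ over the pool, the following holds whenever $p$ is some $p_M$, some $p_k$, or a constant in $[\delta,1]$. We have $|\widehat{\mathbb E}p-\mathbb Ep(X)|\le\delta$ and $\hat v_p\le2v_p$. Moreover, if $p$ is chosen before round $t$, then for all $x$ and $a$,*
$$|\mathbb E_t\hat\ell_t(x,a)-\ell_t(x,a)|\le\sqrt{\hat v_p(x)/T},\qquad\mathbb E_t\max_a\hat\ell_t(x,a)^2\le2\hat v_p(x).$$

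The regret never exceeds $(2+\kappa)T\le2T^2$, so the failure event contributes at most 2. From now on we condition on a pool that satisfies the lemma. In particular, $\mathbb E\,\sigma(X)\le48\Lambda\sqrt{2dT/p_0}\lesssim\Lambda\Phi$.

**Lemma 4.6 (Corrector).** *Run a corrector on $I$ with a predictable input and a design as in Lemma 4.5, chosen before $I$. Define*
$$G_{I'}=\sum_{t\in I'}\langle q_t-q'_t,\ell_t(x,\cdot)\rangle,\qquad R(a)=\sum_{t\in I}\big(\langle q_t,\ell_t(x,\cdot)\rangle-\ell_t(x,a)\big).$$
*Then $\Gamma\ge0$. Conditionally on $\mathcal F_{\min I-1}$, for every arm $a$:*

*(i) $\mathbb EG_I\ge\mathbb E\Gamma-1/(\eta T)$, and $\mathbb EG_{I'}\ge-\Lambda/\eta$ for every interval $I'\subseteq I$;*

*(ii) $\mathbb E(R(a)-\Gamma)_+\le\Lambda/\eta$;*

*(iii) $\mathbb E(R(a)-G_I-3\Lambda/\eta)_+\le1/(\eta T)$.*

The next lemma is deterministic. It compares a fund with all designs at once.

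**Lemma 4.7 (Fund).** *Suppose all requests have $b\le\rho\delta/B$. Then, between two resets:*

*(i) $\rho\,\widehat{\mathbb E}p_M$ is at most $\rho\delta$ plus the total amount accepted;*

*(ii) for every design $p\ge\delta$, the total amount accepted from contexts with $\hat v_p(x)\le V/2$ is at most $4\Lambda\rho\,\widehat{\mathbb E}p$.*

*Proof.* An accepted request increases $z^\top Mz$ by $u(z)=\frac b{2\rho}(h^\top z)^2$. Since $(h^\top z)^2\le\hat v_{p_M}(z)\le2B/\delta$, we have $u\le1$. By the definition of $h$,
$$\widehat{\mathbb E}\big[p_M(Z)(h^\top Z)^2\big]=1.\tag{4}$$
As $e^u\le1+2u$, the request increases $\widehat{\mathbb E}p_M$ by at most $b/\rho$. This proves (i).

For (ii), suppose the accepted context has $\hat v_p(x)\le V/2$. By Cauchy–Schwarz,
$$V<\hat v_{p_M}(x)=(h^\top x)^2\le\hat v_p(x)\,h^\top\widehat\Sigma_ph,$$
so $\widehat{\mathbb E}[p(Z)(h^\top Z)^2]\ge2$. By (4) and $p\le1$, the points with $p_M(Z)=1$ contribute at most 1 to this average. Therefore
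$$b\le2\rho\,\widehat{\mathbb E}\big[p(Z)\,\mathbb 1\{p_M(Z)<1\}\,u(Z)\big].$$
For each $z$, the increments $u(z)$ made while $p_M(z)<1$ sum to at most $\ln(1/\delta)+1\le2\Lambda$. Summing over requests gives (ii). ∎

Our choice of $N$ ensures the condition on $b$.

### 4.2. Proof of Theorem 4.1

Every corrector in the algorithm uses a design with $\hat v_p(x)\le\hat v_{p_0}(x)$. It therefore satisfies $\Lambda/\eta\le\sigma(x)$.

**Step 1: credits pay for the observations.** A fund $(i,H)$ is active on a block with probability $2^{-i}$, independently of its current design. Its design only grows during a period of $H$ rounds. By Lemmas 4.5 and 4.7(i), its expected cost over that period is at most $2\rho\delta$ plus the expected amount it accepts.

Within one layer, the terms $2\rho\delta$ sum to $O(\Lambda)$, and the design $1$ costs $\kappa T2^{-2n}\le1$. The expected total amount of the layer's requests is at most $2n\,\mathbb E\sigma(X)+\sum_I\mathbb E\gamma_I(X)$. Adding the cost $\kappa Tp_0$ of the base design gives
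$$\mathbb E\sum_tc|O_t|\le O(\Lambda^4\Phi)+\sum_{\text{layers}}\sum_I\mathbb E\gamma_I(X).\tag{5}$$

**Step 2: the effect of one layer.** Fix a layer $(V,L)$, one of its blocks $I$, and a context $x$. Let $D_{I'}$ be the expected loss of the layer's output minus that of its input, at $x$, on an interval $I'\subseteq I$. Whether $x$ is served is determined before $I$ begins. Applying Lemma 4.6(i) to both correctors gives
$$D_I\le-\mathbb E\gamma_I(x)+2\sigma(x)/T,\qquad D_{I'}\le2\sigma(x).\tag{6}$$

Suppose now that the design $1$ covers $x$, so that its rank is finite. Fix an arm $a$, and let $\bar R$ be the regret against $a$ on $I$ after the first corrector. Then
$$\bar R\le\min\{\Gamma_I(x),\sigma_L(x)\}+(\bar R-\Gamma_I(x))_++(\bar R-\sigma_L(x))_+.$$
The second term has expectation at most $16\Lambda\sqrt{LV}$, by Lemma 4.6(ii) for the second corrector. The third has expectation at most $\sigma(x)/T$, by Lemma 4.6(iii) for the first corrector, for which $3\Lambda/\eta=\sigma_L(x)$.

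The second corrector lowers the expected regret by at least $\mathbb E[\mathbb 1\{x\text{ served}\}\Gamma_I(x)]-\sigma(x)/T$. An unserved context has rank at least 1. Hence the expected regret of the layer's output against $a$ on $I$ is at most
$$\mathbb Eg_I(x)+16\Lambda\sqrt{LV}+2\sigma(x)/T.\tag{7}$$

**Step 3: available gains are bounded by the cost of any covering design.** Fix a layer $(V,L)$, a block $J$ with $|J|\ge L$, and a design $p\ge\delta$. Let $\mathcal G=\{x:\hat v_p(x)\le V/2\}$. We claim that
$$\sum_{I\subseteq J}\mathbb E\big[g_I(X)\mathbb 1_{\mathcal G}(X)\big]\lesssim\Lambda^3\kappa|J|\,\widehat{\mathbb E}p+\mathbb E\sigma(X),\tag{8}$$
where $I$ ranges over the layer's blocks.

If $L>|J|^2/T$, then $\sum_Ig_I(x)\le(|J|/L)\sqrt{L/T}\,\sigma(x)\le\sigma(x)$, and (8) holds. So assume $\sqrt{LT}\le|J|$.

The pair $(i_I(x),g_I(x))$ is a function of the variables $(X_t,Y_t,\xi_t)$, the simulator draws, the tickets of preceding layers, and this layer's earlier tickets. This is because the losses are fixed in advance, and each estimate (1) depends only on its own design, whatever else is purchased. The pair is therefore independent of $U_I$. Writing $\gamma_I^i(x)=\gamma_I(x)\mathbb 1\{i_I(x)=i+1,\ x\in\mathcal G\}$, we obtain
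$$\mathbb E\big[g_I(X)\mathbb 1_{\mathcal G}(X)\big]=\sum_{i=0}^{2n-1}2^{i+1}\,\mathbb E\gamma^i_I(X).\tag{9}$$

Fix $i$, and consider the fund $(i,|J|)$, for which $J$ is one period. Let $C_I$ be the set it covers after the requests of block $I$, before any reset. Each fresh context is independent of the state that precedes it, and the covered set only grows. So the expected amount this fund accepts from $\mathcal G$ at the end of $I$ is at least $\mathbb E[\gamma_I^i(X)\mathbb 1\{X\notin C_I\}]/(n+1)$. Lemma 4.7(ii) gives
$$\sum_{I\subseteq J}\mathbb E\big[\gamma_I^i(X)\mathbb 1\{X\notin C_I\}\big]\le4(n+1)\Lambda\,2^{-i}\kappa|J|\,\widehat{\mathbb E}p.\tag{10}$$

For each $x$, at most one block $I\subseteq J$ has both $i_I(x)=i+1$ and $x\in C_I$, since the rank of $x$ is at most $i$ for the rest of $J$. If such a block exists, then $x$ lies outside the set $C_0$ covered by the fund $(i,T)$ just after seeding. The argument for (10), applied to the seed requests, gives
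$$\mathbb E\big[\sigma(X)\mathbb 1\{X\in\mathcal G\setminus C_0\}\big]\le4\Lambda2^{-i}\kappa T\,\widehat{\mathbb E}p.$$
Since $\gamma_I\le\sqrt{L/T}\,\sigma$ and $\sqrt{LT}\le|J|$, it follows that
$$\sum_{I\subseteq J}\mathbb E\big[\gamma_I^i(X)\mathbb 1\{X\in C_I\}\big]\le4\Lambda\,2^{-i}\kappa|J|\,\widehat{\mathbb E}p.\tag{11}$$
Substituting (10) and (11) into (9) proves (8).

**Step 4: combining the layers.** Any interval of length $l$ splits into maximal blocks, with at most two of each length. The square roots of their lengths sum to at most $7\sqrt l$.

Split each $J_k$ in this way, and call the resulting $O(m\Lambda)$ blocks *episodes*. For a context $x$, also split each of the $S_{J_k}(x)$ intervals on which $\pi_t(x)$ is constant, and call the resulting blocks the *pieces* of $x$. Each piece lies in an episode. By Cauchy–Schwarz,
$$\sum_{\text{pieces }I\subseteq J_k}\sqrt{|I|}\le7\sqrt{|J_k|\,S_{J_k}(x)}.\tag{12}$$

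Fix an episode $J\subseteq J_k$ and a context $x$, and write $p=p_k$. Let $V(x)$ be the smallest threshold with $\hat v_p(x)\le V(x)/2$, or $\infty$ if there is none. We follow the expected regret at $x$ on $J$ through the stack.

*If $V(x)$ is finite,* then $V(x)\le8v_p(x)+T^{-2}$, and the design $1$ covers $x$ at this threshold. For each piece $I\subseteq J$, apply (7) to layer $(V(x),|I|)$. The remaining layers with threshold $V(x)$ have shorter blocks, which partition $I$, so the first inequality of (6) applies to them. After the last of these layers, the regret on $J$ is at most
$$\sum_{\text{pieces }I\subseteq J}\Big(\mathbb Eg_I(x)+16\Lambda\sqrt{|I|V(x)}\Big)+O(\Lambda\sigma(x)),$$
where $g_I$ refers to layer $(V(x),|I|)$.

*If $V(x)$ is infinite,* then $v_p(x)>T/4$. The input of the first layer already has regret at most $2|J|\le4\sum_{\text{pieces }I\subseteq J}\sqrt{|I|v_p(x)}$.

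In both cases, the layers still to come are those with $V<V(x)$. By (6), each changes the regret on $J$ by at most $2\sigma(x)-\sum_{I\subseteq J}\mathbb E\gamma_I(x)$, where the sum is empty if $L>|J|$. These layers therefore pay for their own credits. For the layers with $V\ge V(x)$, we use $\gamma_I\le g_I$.

Let $\mathrm{Reg}_J(x)$ be the expected regret of the final output at $x$ on $J$, without observation costs. We have shown that
$$\begin{aligned}\mathrm{Reg}_J(x)+\sum_{\text{layers}}\sum_{I\subseteq J}\mathbb E\gamma_I(x)\ \lesssim\ &\sum_{\text{layers}}\sum_{I\subseteq J}\mathbb Eg_I(x)\,\mathbb 1\{\hat v_p(x)\le V/2\}\\&+\Lambda\sum_{\text{pieces }I\subseteq J}\sqrt{|I|\,(v_p(x)+T^{-2})}+\Lambda^2\sigma(x).\end{aligned}$$
Average over $x\sim\mathcal D$, apply (8) to each layer, sum over the episodes and use (12). Since $\widehat{\mathbb E}p_k\le\mathbb Ep_k(X)+\delta$, the right-hand sides total at most a constant times
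$$\Lambda^5\sum_k\big(F_{J_k}(p_k,\pi)+\Phi\big).$$

It remains to count the credits of blocks that lie in no episode. Each such block contains an episode, so a layer has $O(m\Lambda)$ of them. Their credits total $O(m\Lambda^3\,\mathbb E\sigma(X))=O(m\Lambda^4\Phi)$.

Finally, the output at round $t$ is an $\mathcal F_{t-1}$-measurable function of the context, and $X_t$ is independent of $\mathcal F_{t-1}$. Hence
$$R_T(\pi)=\sum_J\mathbb E\,\mathrm{Reg}_J(X)+\mathbb E\sum_tc|O_t|.$$
Combining these bounds with (5) proves the theorem. ∎

## 5. Discussion

With oblivious losses and i.i.d. contexts that can be simulated, the observation probabilities need not be tuned to the environment. Starting from the static budget, a learner can find out where further feedback is worth its price. Tracking does have a cost in the stochastic regime: logarithmic regret must give way to $T^{1/3}$.

Three limitations remain. Theorem 4.1 charges a full $\Phi$ for each change of the oracle's design, and we do not claim that this dependence on $m$ is optimal. Theorem 4.4(a) shows tightness on orthogonal subpopulations, but it does not show that $\inf_pF_{[T]}(p,\pi)$ is a lower bound for every distribution. Finally, the algorithm is polynomial but far from practical. A version that needs no simulator would be of interest.

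## Impact Statement

This work is theoretical. Applying it would concentrate feedback requests on some groups of users, and that burden should be reflected in the cost of an observation.

## References

Alon, N., Awerbuch, B., Azar, Y., Buchbinder, N., and Naor, J. The online set cover problem. *SIAM Journal on Computing*, 2009.

Anonymous. Best-of-Both Worlds for linear contextual bandits with paid observations. ICML submission, n.d.

Auer, P., Gajane, P., and Ortner, R. Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*, 2019.

Baudry, D., Boyer, N., and Rebeschini, P. Linear contextual bandits with paid observations. arXiv:2510.07424, 2025 (revised version).

Bubeck, S. and Slivkins, A. The best of both worlds: Stochastic and adversarial bandits. *COLT*, 2012.

Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

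Even-Dar, E., Kearns, M., Mansour, Y., and Wortman, J. Regret to the best vs. regret to the average. *Machine Learning*, 2008.

Garivier, A. and Moulines, E. On upper-confidence bound policies for switching bandit problems. *ALT*, 2011.

Herbster, M. and Warmuth, M. Tracking the best expert. *Machine Learning*, 1998.

Kapralov, M. and Panigrahy, R. Prediction strategies without loss. *NeurIPS*, 2011.

Marinov, T. and Zimmert, J. The Pareto frontier of model selection for general contextual bandits. *NeurIPS*, 2021.

Meyerson, A. The parking permit problem. *FOCS*, 2005.

Neu, G. and Olkhovskaya, J. Efficient and robust algorithms for adversarial linear contextual bandits. *COLT*, 2020.

Qian, J. and Wei, C.-Y. Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses. arXiv:2602.07418, 2026.

Rumi, A., Jacobsen, A., Cesa-Bianchi, N., and Vitale, F. Parameter-free dynamic regret for unconstrained linear bandits. arXiv:2603.25916, 2026.

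Sani, A., Neu, G., and Lazaric, A. Exploiting easy data in online optimization. *NeurIPS*, 2014.

Seldin, Y., Bartlett, P., Crammer, K., and Abbasi-Yadkori, Y. Prediction with limited advice and multiarmed bandits with paid observations. *ICML*, 2014.

Silvey, S., Titterington, D., and Torsney, B. An algorithm for optimal designs on a finite design space. *Communications in Statistics*, 1978.

Suk, J. and Kpotufe, S. Tracking most significant shifts in nonparametric contextual bandits. *NeurIPS*, 2023.

Tsuchiya, T. and Ito, S. A simple and adaptive learning rate for FTRL in online learning with minimax regret of $\Theta(T^{2/3})$ and its application to best-of-both-worlds. *NeurIPS*, 2024.

Vapnik, V. and Chervonenkis, A. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 1971.

Wei, C.-Y. and Luo, H. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *COLT*, 2021.

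Zhang, M. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.

## A. Technical tools

**Proof of Lemma 4.5.** We use the theorem of Vapnik & Chervonenkis (1971): for a class of sets of VC dimension $D$, with probability $1-\beta$, all empirical frequencies in $N$ samples are within $O\big(\sqrt{(D\ln N+\ln(1/\beta))/N}\big)$ of the true probabilities.

Let $f(z)$ be an entry of $\Sigma^{-1/2}zz^\top\Sigma^{-1/2}$, so that $|f|\le B$. Its positive and negative parts satisfy
$$p_Mf_\pm=\int_0^1\!\!\int_0^B\mathbb 1\{p_M>s\}\,\mathbb 1\{f_\pm>u\}\,du\,ds.$$
Each set in the integrand is an intersection of two halfspaces in the variable $zz^\top$, and such sets have VC dimension $O(d^2)$. For the at most $T$ fixed designs $p_k$ and the design $1$, use Hoeffding's inequality. Other constant designs follow by scaling.

So for $N$ polynomial in $T,d,B$, with probability $1-T^{-2}$, all designs in the lemma satisfy
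$$|\widehat{\mathbb E}p-\mathbb Ep(X)|\le\delta,\qquad\big\|\Sigma^{-1/2}(\widehat\Sigma_p-\Sigma_p)\Sigma^{-1/2}\big\|\le\frac\delta{2\sqrt T}.$$
Since $\Sigma_p\succeq\delta\Sigma$, we get $\Sigma_p\preceq2\widehat\Sigma_p$, and hence $\hat v_p\le2v_p$.

Put $\phi=\widehat\Sigma_p^{-1}x$. Then $\mathbb E_t\max_a\hat\ell_t(x,a)^2\le\|\phi\|^2_{\Sigma_p}\le2\hat v_p(x)$. The bias equals $\phi^\top(\Sigma_p-\widehat\Sigma_p)\theta_{t,a}$. Its absolute value is at most $\|\phi\|_{\Sigma_p}\|\theta_{t,a}\|_{\Sigma_p}/(2\sqrt T)$, and $\|\theta_{t,a}\|_{\Sigma_p}\le1$. ∎

**Choice of $N$.** We also require $N\ge70\Lambda B^{3/2}T^6$. Since $\rho\ge T^{-3}$ and $\sigma\le48\Lambda T\sqrt{2B}$, every request then has $b\le\rho\delta/B$.

**Proof of Lemma 4.6.** Fix an arm $a$ and let $r_t(a)=\langle q_t,\ell_t(x,\cdot)\rangle-\ell_t(x,a)$. Let $z$ be the argument of the clipping in (2). Lemma 4.5 gives $\mathbb E_tz^2\le1/(32L)$ and $|\mathbb E_tz-\eta r_t(a)|\le1/(8L)$. Clipping moves $z$ by $(|z|-1/4)_+\le z^2$. Therefore
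$$\eta r_t(a)-\frac1{2L}\le\mathbb E_ty_t(a)\le\eta r_t(a),\qquad\mathbb E_ty_t(a)^2\le\frac1{4L}.$$
For $y\ge-1/2$ we have $(1+y)^{-1}\le1-y+2y^2$. It follows that
$$\mathbb E_t(1+y_t(a))\le e^{\eta r_t(a)},\qquad\mathbb E_t(1+y_t(a))^{-1}\le e^{1/L-\eta r_t(a)},\qquad\mathbb E_tW_t\le e^{\eta G_{\{t\}}}.\tag{13}$$
The last inequality uses $G_{\{t\}}=\sum_{a=1}^Kw_t(a)r_t(a)$.

The update gives $w_{t+1}(0)=(1-1/T)\,w_t(0)/W_t+1/T$, where $w_t(0)/W_t\le1$. Thus $w_{t+1}(0)\ge\max\{w_t(0)/W_t,\,1/T\}$. By telescoping, $\prod_{t\in I'}W_t$ is at least the weight of the input at the start of $I'$. This yields $\Gamma\ge0$ and $\prod_{t\in I'}W_t\ge1/T$. Jensen's inequality and (13) then give $\mathbb EG_{I'}\ge-\ln T/\eta$.

Telescoping the weight of arm $a$, and using $(1-1/T)^L\ge1/4$, gives $e^{\eta\Gamma}\ge\prod_{t\in I}(1+y_t(a))/(8KT)$. Iterating (13), we obtain
$$\mathbb Ee^{\eta(\Gamma-G_I)}\le\Big(1-\frac1{2T}\Big)^{-1}\le e^{1/T}\le2,\qquad\mathbb Ee^{\eta(R(a)-\Gamma)}\le8eKT.$$
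By Jensen's inequality, the first bound completes (i). The second gives (ii), because $1+8eKT\le e^\Lambda$.

By Cauchy–Schwarz, $\mathbb Ee^{\eta(R(a)-G_I)/2}\le\sqrt{16eKT}\le e^{\Lambda/2}$. Since $u_+\le e^u$, the expectation in (iii) is at most $(2/\eta)e^{-\Lambda}\le1/(\eta T)$. ∎

## B. Proof of Theorem 4.3

The variant follows the test-and-switch approach of Bubeck & Slivkins (2012). It draws a pool as in Lemma 4.5. Set
$$\lambda=\ln(12|\mathcal X|K^2T^4),\qquad\Psi(\alpha)=\frac{(1+\kappa)B}{\alpha^2}+\frac{\kappa BT}{\alpha\Phi}.$$

**Test statistic.** Take an interval of $L\le T$ rounds observed at a constant rate $p$, a context $x$, and arms $a,b$. Let $R=\sum_t(\ell_t(x,b)-\ell_t(x,a))$. Use (2) with input $b$, and set $\widehat R=\eta^{-1}\sum_t\ln(1+y_t(a))$. By (13) and Markov's inequality, with probability at least $1-4e^{-\lambda}$,
$$|\widehat R-R|\le\omega(x):=16\lambda\sqrt{L\,\hat v_1(x)/p}.$$
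The algorithm below considers at most $3|\mathcal X|K^2T^2$ such statistics. We may assume that they are all accurate, at a cost of $O(1)$ in regret. Recall that $\hat v_1\le2B$.

**Algorithm.** For $\alpha=1,1/2,1/4,\dots$, do the following.

1. If $\Psi(\alpha)>\Phi$, run a fresh copy of Algorithm 1 for all remaining rounds.
2. Otherwise, observe all arms for $L=\lceil2048\lambda^2B/\alpha^2\rceil$ rounds, so that $\omega\le\alpha L/2$.
3. If every $x$ has an arm $b=\hat\pi(x)$ with $\widehat R\le-3\alpha L/2$ for all $a\ne b$, leave the loop and commit to $\hat\pi$.

After committing, play $\hat\pi$. For each later block $I$ and each $\varepsilon\in\{\alpha,2\alpha,4\alpha,\dots,1\}$, independently *probe* $(I,\varepsilon)$ with probability $\min\{1,\varepsilon|I|/\Phi\}$. A probe observes at rate $\min\{1,2048\lambda^2B/(\varepsilon^2|I|)\}$. It raises an alarm at the end of $I$ if $\widehat R>\omega(x)-\alpha|I|$ for some $x$ and some $a\ne b=\hat\pi(x)$. After an alarm, run a fresh copy of Algorithm 1 for all remaining rounds.

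Let $\alpha$ be the last value for which step 2 is run, so that $\Psi(\alpha)\le\Phi$. The loop incurs regret $O(\lambda^2\Psi(\alpha))$. The probes with a given length and a given $\varepsilon$ cost $O(\lambda^2\kappa BT/(\varepsilon\Phi))$ in expectation. All probes together therefore cost $O(\Lambda\lambda^2\Psi(\alpha))$.

**Stochastic regime.** Step 3 succeeds once $\alpha\le\Delta/2$, so every value reached satisfies $\alpha\ge\Delta/4$. If the learner commits, then $\hat\pi=\pi^\star$ and $\Delta\ge\alpha$, so no alarm is raised. If it switches in step 1, then $\Phi<16\Psi(\Delta)$, and Algorithm 1 has regret $\widetilde O(\Phi)$. In both cases the regret is $\widetilde O(\Psi(\Delta))$, which gives the stated bound.

**Adversarial regime.** For a block $I$ after the commitment, let $R_I(x)=\max_{a\ne\hat\pi(x)}\sum_{t\in I}(\ell_t(x,\hat\pi(x))-\ell_t(x,a))$. Call $(I,\varepsilon)$ *bad* if, for some $x$,
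$$R_I(x)+\alpha|I|>\max\big\{\varepsilon|I|,\ 32\lambda\sqrt{|I|\hat v_1(x)}\big\}.$$
The right side is at least $2\omega(x)$, so probing a bad pair raises an alarm. For every $x$,
$$R_I(x)\le32\lambda\sqrt{|I|\hat v_1(x)}+\sum_\varepsilon2\varepsilon|I|\,\mathbb 1\{(I,\varepsilon)\text{ bad}\}.\tag{14}$$
Indeed, if $R_I(x)$ exceeds the first term, then $(I,\alpha)$ is bad, and the largest bad $\varepsilon$ satisfies $R_I(x)\le2\varepsilon|I|$.

The bad pairs are determined at the time of commitment. For fixed $L$ and $\varepsilon$, the expected number of bad blocks of length $L$ before the first probed one is at most $\Phi/(\varepsilon L)$. So the last term of (14), summed over all blocks that end before the alarm, has expectation $O(\Lambda^2\Phi)$.

Remove the last round of the committed phase, which costs at most 2. For each $x$, cut the rest at the boundaries of the $J_k$ and at the switches of $\pi_t(x)$, and split it into maximal blocks. We have $\hat v_1\le2v_p$ for every design $p$. As in (12), the first terms of (14) therefore contribute $O(\lambda\sum_k\inf_pF_{J_k}(p,\pi))$ after averaging over $x$.

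Finally, condition on the history at the time Algorithm 1 starts. Pad the remaining rounds with zero losses, which adds one interval of cost $O(\Phi)$ to the partition, and apply Theorem 4.1. ∎

## C. Proof of Theorem 4.4

In (a), (b) and (d), observations take values in $\{-1,1\}$ and are independent across arms. The comparator plays an optimal arm at every round, so all contributions to the regret are nonnegative.

**(a)** Let $\mathcal X_j$ consist of $d_j$ standard basis vectors, each of mass $\mu_j/d_j$. For each of them, cut $[T]$ into $s_j$ equal intervals. A pair (vector, interval) is a *cell*, and it has $\nu=\mu_jT/(d_js_j)$ expected arrivals. Draw the cells independently. With probability $1/2$, all arms have mean 0 (the null case). Otherwise one uniformly chosen arm has mean $-\varepsilon$, where
$$\varepsilon=\tfrac13\min\big\{1,\max\{(\kappa/\nu)^{1/3},\nu^{-1/2}\}\big\}.$$

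Fix a cell and condition on the others. Let $Q_a$ be the expected number of observations of arm $a$ in the cell in the null case, and let $Q=\sum_aQ_a\le K\nu$. Let $f_a$ be the probability that the learner assigns to arm $a$ at this context, averaged over the cell's rounds.

The Kullback–Leibler divergence between the null case and the case where $a$ is best is at most $\varepsilon^2Q_a$. By Pinsker's and Jensen's inequalities,
$$\frac1K\sum_a\mathbb E_af_a\le\frac12+\varepsilon\sqrt{\frac Q{2K}}.$$
If $Q\le K/(8\varepsilon^2)$, the cell therefore contributes at least $\varepsilon\nu/8$ through its losses. Otherwise $\varepsilon>\nu^{-1/2}/3$, which forces $\varepsilon\le(\kappa/\nu)^{1/3}/3$. The payments then contribute at least $cQ/2\ge\kappa/(16\varepsilon^2)\ge\varepsilon\nu$. Summing over the cells proves (a).

**(b)** Give $e_2$ mass $\mu=T^{-1/4}$ and $s=T^{1/2}$ cells, and let all losses at $e_1$ be zero. Corollary 4.2 gives regret $\widetilde O(T^{2/3})$.

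If $O_t$ is chosen before $X_t$, then $Q$ expected observations in a cell require $Q/\mu$ expected observations during its interval. The proof of (a) thus applies with $\kappa/\mu=T^{1/4}$ in place of $\kappa$, and with $\nu=T^{1/4}$. It gives regret $\Omega(s\nu)=\Omega(T^{3/4})$.

**(c)** As in Marinov & Zimmert (2021) and Qian & Wei (2026), the adversary withdraws an opportunity as soon as it is discovered. Cut $[T]$ into $s$ equal intervals, with independent uniform signs $\zeta_k$. Arm 1 always has loss 0. In interval $k$, arm 2 has loss $\zeta_k$ up to and including the first round with a purchase, and loss 0 afterwards.

The learner's expected loss from its actions is zero. Its guarantee against arm 1 therefore implies that it buys at most $R/c\le s/2$ observations in expectation. So on average at least $s/2$ intervals contain no purchase. The event that interval $k$ contains no purchase is independent of $\zeta_k$. Hence the comparator that plays arm 2 exactly when $\zeta_k=-1$ has expected loss at most $-T/4$. Some choice of the signs attains this regret.

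**(d)** We follow the argument of Garivier & Moulines (2011). In the stochastic instance, arm 1 has mean 0 and the others have mean $\Delta$. Take $\lfloor T/L\rfloor$ disjoint windows of length $L=\lceil4R/\Delta\rceil\le T$. For each window and each arm $a\ne1$, consider the alternative in which $a$ has mean $-\Delta$ on that window.

The expected fraction of the window spent on arm $a$ is at most $1/4$ in the stochastic instance, and at least $3/4$ in the alternative. By Pinsker's inequality, the divergence between the two is at least $1/2$. Each observation of $a$ in the window contributes $\Delta\ln\frac{1+\Delta}{1-\Delta}\le3\Delta^2$ to it. In the stochastic instance, the learner therefore makes at least $1/(6\Delta^2)$ such observations in expectation. Its total payment is at least
$$\frac{c(K-1)\lfloor T/L\rfloor}{6\Delta^2}\gtrsim\frac{\kappa T}{\Delta R}.\qquad∎$$
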